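\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\title{Short proofs of the spectral laws\\ for biased orientations of random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand\DD{\mathcal D}
\newcommand\EE{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\scm{\mu_{\mathrm{sc}}}
\newcommand\prob{\xrightarrow{\PP}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=*,itemsep=4pt}

\begin{document}
\maketitle

\begin{abstract}
In the random oriented graph $\DD(n,p,p')$, each pair of vertices is joined
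with probability $p$, and each edge points to its larger end with
probability $p'$. Mohar proved that its Hermitian adjacency matrix of the
second kind obeys the semicircle law if
$n[p(1-p)+3p^2p'(1-p')]\to\infty$. He also found the spectrum of the mean
matrix and, when $np/\log n\to\infty$ and $p'$ converges, the limits of the
extreme eigenvalues on the scale $np$. We give short, self-contained proofs
of both theorems under the same hypotheses. The bias is removed from the
bulk by cutting the vertex set into intervals, with no diagonalization. The
centered matrix is handled by the classical resolvent method with a single
variance estimate, and a crude count of closed walks replaces the matrix
Bernstein inequality.
\end{abstract}

\section{Introduction}

Take the random graph $G(n,p)$ on $[n]=\{1,\dots,n\}$ and toss a coin for
each edge $uv$ with $u<v$. The edge becomes the arc $u\to v$ with
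probability $p'$, and the arc $v\to u$ otherwise. This is the model
$\DD(n,p,p')$, in which $p$ and $p'$ are arbitrary functions of $n$. For
$p=1$ it is the biased tournament studied in \cite{LRG}.

Hermitian adjacency matrices of oriented graphs were defined by Guo and
Mohar~\cite{GM} and by Liu and Li~\cite{LL}, and a semicircle law for random
mixed graphs is due to Hu, Li, Liu and Zhang~\cite{HLLZ}. We work with the
matrix of the second kind~\cite{Mohar2020}, whose nonzero entries are
primitive sixth roots of unity. Mohar~\cite{Mohar2026} recently proved two
theorems about this matrix for $\DD(n,p,p')$, one on the bulk and one on the
extreme eigenvalues. They are restated in Section~\ref{sec:main}.

The obstacle in the bulk theorem is the mean matrix, which under a bias can
be large in both rank and norm. In \cite{Mohar2026}, its imaginary part is
diagonalized, the large eigenvalues are counted from a cotangent formula,
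and the matrix is split by spectral projections. This is also how a complex
mean is treated by Bai~\cite{Bai} and by Bai and
Silverstein~\cite[Chapter~2]{BS}. For the centered matrix, \cite{Mohar2026}
follows Wigner's moment method~\cite{Wigner}. For the extreme eigenvalues,
it quotes the matrix Bernstein inequality~\cite{Tropp}, whose proof there
rests on Lieb's concavity theorem.

We prove both theorems in full, with three simplifications.
\begin{enumerate}
\item The bulk theorem needs no eigenvalue of the mean. Cut $[n]$ into short
intervals. The part of the mean inside the intervals has short rows, and so
has small norm. The part between the intervals has few distinct rows, and so
has small rank.
\item One variance estimate shows that the Stieltjes transform of the
centered matrix nearly solves a quadratic equation. This replaces the
enumeration of tree walks, the analysis of pairs of walks, and the
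subsequence argument that leads from moments to measures.
\item The error term in the second theorem is exactly what the crudest count
of closed walks gives. No matrix concentration theorem is needed.
\end{enumerate}
The only named results about matrices that we use are the spectral theorem,
the block inversion formula and Weyl's inequality.

The tools are classical, and our contribution is the shorter route. The
cutting in (i) is a form of the familiar approximation of a kernel by a step
function, though we have not seen it used for this problem. The method in
(ii) goes back to Pastur~\cite{Pastur}. As in Fleermann and Kirsch~\cite{FKi},
we apply it to the random transform itself, which saves a separate
concentration step. We compare resolvents by rank as in
\cite[Appendix~F]{BGK}. The count in (iii) is a stripped-down version of the
encoding of F\"uredi and Koml\'os~\cite{FK}; longer arguments give sharper
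bounds~\cite{BBK}. Finally, we obtain the spectrum of the mean from a
geometric sum. Guo and Mohar~\cite{GM} and
Sahoo~\cite[Proposition~3.2]{Sahoo} used the same circulant-type structure
for transitive tournaments with weights $i$ and $1+i$, respectively.

\subsection*{A comment on the use of AI}

This note was written by an AI model. It has not been refereed or formally
verified.

\section{The model, its normalization, and Stieltjes transforms}

\subsection{The Hermitian matrix, its mean and its variance}

Let $n\ge2$ and $\omega=(1+i\sqrt3)/2$. The matrix $H$ of $\DD(n,p,p')$ is
Hermitian with zero diagonal. Its entries $H_{uv}$, $u<v$, are independent
and take the values $\omega$, $\overline\omega$, $0$ with probabilities
$pp'$, $p(1-p')$, $1-p$. Their mean is $p\alpha$ and their variance is
$\nu$, where
\[
 \alpha=\frac12+i\,\frac{\sqrt3}{2}(2p'-1),\qquad
 \nu=p-p^2|\alpha|^2=p(1-p)+3p^2p'(1-p').
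\]
Thus $|\alpha|\le1$ and $\nu\le p\le1$. We put
\[
 M=\EE H,\qquad W=H-M,\qquad s=\sqrt{n\nu},\qquad
 c=|\im\alpha|,\qquad \theta=\arctan(2c),
\]
and suppress the dependence on $n$. The matrix $M$ has entries $p\alpha$
above the diagonal, $0$ on it, and $p\overline\alpha$ below it. The matrix
$W$ has zero diagonal and independent entries above it, with
\begin{equation}\label{eq:entries}
 \EE W_{uv}=0,\qquad \EE|W_{uv}|^2=\nu,\qquad |W_{uv}|\le2\qquad(u\ne v).
\end{equation}

\subsection{Spectral measures and their transforms}

We write $\|T\|$ for the operator norm. Computing the trace in an
orthonormal basis that extends a basis of the range of $T$ gives
\begin{equation}\label{eq:trace}
 |\Tr T|\le\|T\|\rank T.
\end{equation}
A Hermitian matrix $B$ has eigenvalues
$\lambda_1(B)\ge\dots\ge\lambda_n(B)$, and $\|B\|$ is at most its largest
absolute row sum. Weyl's inequality says that
$|\lambda_j(A)-\lambda_j(B)|\le\|A-B\|$ for Hermitian $A,B$ and all $j$. The
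\emph{spectral measure} of $B$ is $\mu_B=\frac1n\sum_j\delta_{\lambda_j(B)}$,
and the \emph{semicircle distribution} $\scm$ has density
$\frac1{2\pi}\sqrt{4-x^2}$ on $[-2,2]$.

Throughout, $z$ is a complex number with $\eta=\im z>0$. The resolvent
$G_B=(B-z)^{-1}$ has norm at most $1/\eta$. The \emph{Stieltjes transforms}
\[
 m_B(z)=\int\frac{d\mu_B(x)}{x-z}=\frac1n\Tr G_B,\qquad
 g(z)=\int\frac{d\scm(x)}{x-z}
\]
have positive imaginary part and modulus at most $1/\eta$. We recall why
\begin{equation}\label{eq:quadratic}
 1+zg+g^2=0.
\end{equation}
Write $z=-\gamma-1/\gamma$ with $|\gamma|<1$. The substitution $x=2\cos t$
gives
\[
 g=\frac{2\gamma}{\pi}\int_0^\pi\frac{\sin^2t\,dt}{1+2\gamma\cos t+\gamma^2}
  =\frac{2\gamma}{\pi}\sum_{k\ge1}(-\gamma)^{k-1}\int_0^\pi\sin t\,\sin kt\,dt
  =\gamma.
\]

\section{The main theorems}\label{sec:main}

The following are Theorems 1 and 2 of \cite{Mohar2026}.

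\begin{theorem}[The bulk]\label{thm:bulk}
Suppose that $n\nu\to\infty$. Then $\mu_{W/s}$ and $\mu_{H/s}$ converge to
$\scm$ weakly in probability, and the expected measure $\EE\mu_{H/s}$
converges weakly to $\scm$. For fixed $x<y$, the proportion
$\frac1n\#\{j:xs<\lambda_j(H)\le ys\}$ tends to $\scm((x,y])$ in
probability, and so does its expectation.
\end{theorem}

\begin{theorem}[The mean and the extreme eigenvalues]\label{thm:extreme}
\leavevmode
\begin{enumerate}
\item If $c>0$, then
\begin{equation}\label{eq:mean}
 \lambda_j(M)=p\left[c\cot\frac{\theta+(j-1)\pi}{n}-\frac12\right]
 \qquad(1\le j\le n).
\end{equation}
If $c=0$, then $\lambda_1(M)=(n-1)p/2$ and $\lambda_j(M)=-p/2$ for $j\ge2$.
\item With $\Delta=\sqrt{n\nu\log n}+\log n$, and with no condition on $p$
and $p'$,
\[
 \max_j|\lambda_j(H)-\lambda_j(M)|=O_{\PP}(\Delta).
\]
\item Let $np/\log n\to\infty$ and $p'\to r\in[0,1]$, and denote the limits
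of $c$ and $\theta$ by $c_*$ and $\theta_*$. If $r\ne\frac12$, then for each
fixed $k\ge1$,
\[
 \frac{\lambda_k(H)}{np}\prob\frac{c_*}{\theta_*+(k-1)\pi},\qquad
 \frac{\lambda_{n+1-k}(H)}{np}\prob-\frac{c_*}{k\pi-\theta_*}.
\]
If $r=\frac12$, then $\lambda_1(H)/(np)\prob\frac12$ and
$\max_{j\ge2}|\lambda_j(H)|/(np)\prob0$.
\end{enumerate}
\end{theorem}

\section{Ingredients of the proofs}

Lemmas \ref{lem:blocks}--\ref{lem:continuity} give Theorem~\ref{thm:bulk}.
Theorem~\ref{thm:extreme} uses only Lemma~\ref{lem:norm}.

\subsection{Removing the bias by cutting into intervals}

\begin{lemma}\label{lem:blocks}
If $\nu>0$, then
$\displaystyle|m_{H/s}(z)-m_{W/s}(z)|
 \le\frac1{\sqrt s}\Bigl(\frac1{\eta^2}+\frac4\eta\Bigr)$.
\end{lemma}

\begin{proof}
Let $\ell=\lceil\sqrt s\,\rceil$, and cut $[n]$ into $\lceil n/\ell\rceil$
intervals of at most $\ell$ vertices. Write $M=E+R$, where $E$ keeps the
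entries whose two indices lie in the same interval. A row of $E$ has at most
$\ell-1$ nonzero entries, each of modulus at most $1$. Rows of $R$ indexed
by the same interval are equal. Hence
\[
 \|E\|\le\sqrt s,\qquad \rank R\le\lceil n/\ell\rceil\le2n/\sqrt s.
\]
Now use the identity $G_A-G_B=G_A(B-A)G_B$. It shows that
$G_{H/s}-G_{(W+R)/s}$ has norm at most $\|E\|/(s\eta^2)$, and that
$G_{(W+R)/s}-G_{W/s}$ has rank at most $\rank R$. The latter difference has
norm at most $2/\eta$. Apply \eqref{eq:trace} to both differences and divide
by $n$.
\end{proof}

\subsection{The centered semicircle law by one variance estimate}

\begin{lemma}\label{lem:centered}
If $\nu>0$, then $\displaystyle\EE|m_{W/s}(z)-g(z)|\le\frac4{s\eta^3}$.
\end{lemma}

\begin{proof}
Put $B=W/s$, $G=G_B$ and $m=m_B(z)$. Fix a vertex $u$ and list it first.
Then $B=\bigl(\begin{smallmatrix}0&\xi^*\\ \xi&B'\end{smallmatrix}\bigr)$,
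where the vector $\xi$ is independent of $B'$. With $G'=G_{B'}$ and
$q_u=\xi^*G'\xi$, block inversion gives
\[
 G=\begin{pmatrix}0&0\\0&G'\end{pmatrix}
   -\frac1{z+q_u}\begin{pmatrix}1\\-G'\xi\end{pmatrix}
     \begin{pmatrix}1&-\xi^*G'\end{pmatrix}.
\]
The last term has rank one. Being a difference of two matrices of norm at
most $1/\eta$, it has norm at most $2/\eta$. The corner entry and
\eqref{eq:trace} therefore give
\begin{equation}\label{eq:schur}
 1+zG_{uu}=-q_uG_{uu},\qquad
 \Bigl|m-\frac1n\Tr G'\Bigr|\le\frac2{n\eta}.
\end{equation}

Condition on $B'$ and write
\[
 q_u-\frac1n\Tr G'=\sum_vG'_{vv}\Bigl(|\xi_v|^2-\frac1n\Bigr)
   +\sum_{v<w}\bigl(G'_{vw}\overline{\xi_v}\xi_w
                   +G'_{wv}\overline{\xi_w}\xi_v\bigr).
\]
The summands are orthogonal in $L^2$. Indeed, given two of them, some
coordinate of $\xi$ occurs in only one, and averaging over that coordinate
annihilates it. By \eqref{eq:entries} and $s^2\le n$, both $\EE|\xi_v|^4$
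and $2\,\EE|\xi_v\xi_w|^2=2/n^2$ are at most $4/(ns^2)$. Hence the
conditional second moment of the sum is at most
\[
 \frac4{ns^2}\sum_{v,w}|G'_{vw}|^2\le\frac{4\|G'\|^2}{s^2}\le\frac4{s^2\eta^2}.
\]
With \eqref{eq:schur}, this yields
$\EE|m-q_u|\le2/(s\eta)+2/(n\eta)\le4/(s\eta)$.

Finally, \eqref{eq:quadratic} and the identity in \eqref{eq:schur}, averaged
over $u$, give
\[
 (m-g)(z+m+g)=1+zm+m^2=\frac1n\sum_uG_{uu}(m-q_u).
\]
Since $\im(z+m+g)\ge\eta$ and $|G_{uu}|\le1/\eta$, the lemma follows.
\end{proof}

The passage from transforms to measures is standard. We include it for
completeness.

\begin{lemma}\label{lem:continuity}
Let $B_n$ be random Hermitian matrices such that
$\EE|m_{B_n}(z)-g(z)|\to0$ whenever $\im z>0$. If $f$ is a bounded
continuous real function or the indicator of an interval, then
\[
 d_n(f):=\EE\Bigl|\int f\,d\mu_{B_n}-\int f\,d\scm\Bigr|\longrightarrow0.
\]
\end{lemma}

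\begin{proof}
Let $P_\eta(x)=\eta/(\pi(x^2+\eta^2))$. The imaginary part of the Stieltjes
transform of a measure $\mu$ at $x+i\eta$ is $\pi(P_\eta*\mu)(x)$. So for
continuous $f$ with compact support,
\[
 d_n(f)\le2\|f-f*P_\eta\|_\infty
   +\frac1\pi\int|f(x)|\,\EE\bigl|(m_{B_n}-g)(x+i\eta)\bigr|\,dx.
\]
The integral tends to $0$ as $n\to\infty$ by dominated convergence, and the
first term tends to $0$ with $\eta$ by uniform continuity.

In general we may assume $0\le f\le1$. Given $\varepsilon>0$, choose
continuous $f_1,f_2$ with compact support such that $f_1\le f\le1-f_2$ and
$\int(1-f_2-f_1)\,d\scm\le\varepsilon$. Then
$d_n(f)\le d_n(f_1)+d_n(f_2)+\varepsilon$.
\end{proof}

\subsection{A norm estimate by a crude count}

\begin{lemma}\label{lem:norm}
For all $n\ge2$ and all $p,p'$, we have $\EE\|W\|\le16\Delta$.
\end{lemma}

\begin{proof}
Expand $\EE\Tr W^{2k}$ over closed walks of length $2k$ in the complete
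graph on $[n]$. By \eqref{eq:entries}, a walk that uses some edge exactly
once contributes $0$. Any other walk has $d\le k$ distinct edges and
contributes at most $2^{2k-2d}\nu^d$ in modulus.

Call a step \emph{new} if its edge has not been used before, in either
direction. To specify a walk with $d$ edges, give its starting vertex, the
times of the $d$ new steps, the destination of each new step, and the
earlier edge that each remaining step repeats. There are at most
$n\binom{2k}{d}n^dk^{2k-d}$ possibilities. With $\kappa=\sqrt{kn\nu}+2k$, we
get
\[
 \EE\|W\|^{2k}\le\EE\Tr W^{2k}
 \le n\sum_{d=1}^k\binom{2k}{d}(kn\nu)^d(2k)^{2k-2d}\le n(2\kappa)^{2k}.
\]
Take $k=\lceil\log n\rceil\le2\log n$. Then $n^{1/(2k)}<2$ and
$\kappa\le4\Delta$, so Jensen's inequality gives $\EE\|W\|\le16\Delta$.
\end{proof}

\section{Proofs of the main theorems}

\subsection{Proof of Theorem \ref{thm:bulk}}

\begin{proof}
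Since $s\to\infty$, Lemmas \ref{lem:blocks} and \ref{lem:centered} show that
both $W/s$ and $H/s$ satisfy the hypothesis of Lemma~\ref{lem:continuity}.
Its conclusion is convergence in $L^1$, which implies convergence in
probability and convergence of expectations. Bounded continuous $f$ give the
three weak limits, and the indicator of $(x,y]$ gives the interval counts.
\end{proof}

\subsection{Proof of Theorem \ref{thm:extreme}}

\begin{proof}
(i) Let $J$ be the all-ones matrix. If $c=0$, then $M=\frac p2(J-I)$, which
has the stated spectrum. Let $c>0$. After transposing $M$ if necessary, we
have $\alpha=\frac12+ic=|\alpha|e^{i\theta}$. Put
$t_j=(\theta+(j-1)\pi)/n\in(0,\pi)$ and $\zeta=e^{-2it_j}$. Then $\zeta\ne1$
and $\overline\alpha=\alpha\zeta^n$, so for every $u\in[n]$,
\[
 \sum_{v=1}^nM_{uv}\zeta^v=p\alpha\sum_{v=u+1}^{u+n-1}\zeta^v
 =p\,\frac{\alpha\zeta-\overline\alpha}{1-\zeta}\,\zeta^u
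 =p\Bigl(c\cot t_j-\frac12\Bigr)\zeta^u.
\]
For $p>0$ these $n$ eigenvalues decrease strictly with $j$, which proves
\eqref{eq:mean}. For $p=0$ both sides of \eqref{eq:mean} vanish.

(ii) By Weyl's inequality the maximum is at most $\|W\|$. Apply
Lemma~\ref{lem:norm} and Markov's inequality.

(iii) Since $\nu\le p$ and $\log n=o(np)$, we have $\Delta=o(np)$. By (ii),
it suffices to prove the limits for $M$. Suppose $r\ne\frac12$, so that
$0<\theta_*<\pi$. For every fixed integer $h$,
\[
 \frac cn\cot\frac{\theta+h\pi}{n}-\frac1{2n}
 \longrightarrow\frac{c_*}{\theta_*+h\pi}.
\]
By \eqref{eq:mean} and the periodicity of the cotangent, the left side is
$\lambda_k(M)/(np)$ for $h=k-1$, and $\lambda_{n+1-k}(M)/(np)$ for $h=-k$.

If $r=\frac12$, then $c\to0$, and row sums give
$\|M-\frac p2J\|\le p(nc+\frac12)=o(np)$. The eigenvalues of $\frac p2J$ are
$np/2,0,\dots,0$, so Weyl's inequality completes the proof.
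\end{proof}

\section{Other weights and the role of the mean}

The lemmas never use the value of $\omega$. Theorem~\ref{thm:bulk} (when
$n\nu\to\infty$) and Theorem~\ref{thm:extreme}(ii) therefore hold for every
Hermitian matrix with zero diagonal whose entries above the diagonal are
independent, lie in the closed unit disc, and have a common mean and a
common variance $\nu$. In particular, $\omega$ may be replaced by any one
weight of modulus $1$, with $\nu$ changed accordingly.

Some condition on the means is needed for $H$. Thus the remark in
\cite[Section~2.1]{Mohar2026} on weights that vary from pair to pair cannot
apply to the uncentered matrix without a restriction. To see this, take
$p=\frac12$ and give each pair a fixed weight $\pm1$. Then $\nu=\frac14$ and
$2s=\sqrt n$. If the weights are instead independent uniform signs, then $H$
is centered with entry variance $\frac12$. By the previous paragraph, the
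expected proportion of its eigenvalues in $(-\sqrt n,\sqrt n\,]$ tends to
$\scm((-\sqrt2,\sqrt2\,])<1$. For each $n$, some fixed choice of signs has
expected proportion at most this average. For those signs, $\mu_{H/s}$ does
not converge to $\scm$.

\end{document}
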